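# Centered Kernel Alignment at the Noiseless Rate: Optimal Experiments for Comparing Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

How many trials does it take to measure centered kernel alignment (CKA) between two noisy neural populations? We answer this when neurons and stimuli are both sampled and the noise is bounded but otherwise arbitrary within a trial. Let $s$ be the smaller Hilbert–Schmidt norm of the two kernels. At fixed signal variance, $s\asymp d^{-1/2}$, where $d$ is the effective dimension. With $N\ge s^{-2}$ neurons and $T$ trials, the minimax squared error is of order $1/(sN)$ plus a term set by the design. That term is $1/(s^2T)$ for two repeats per stimulus and $1/(s^{3/2}T)$ for the best common number of repeats. It falls to $1/(sT)$, up to logarithms, when the $i$th stimulus is repeated in proportion to $1/i$. Even an adaptive, noiseless experiment cannot improve on this last rate. Thus about $\sqrt d$ trials do the work for which the two-repeat design needs $d$. We also prove that some lower bound on $N$ is necessary: with few neurons, the errors from neurons and trials no longer add.

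## 1 Introduction

CKA is a standard score for comparing representations in brains and artificial networks (Cortes et al., 2012; Kornblith et al., 2019). In a recording it must be estimated from a sample of neurons, a sample of stimuli, and noisy trials. Bias corrections exist for each of these (Song et al., 2012; Chun et al., 2025; Kutlu, 2026). They do not tell us what accuracy is attainable, or how to spend a session to attain it.

Xiong et al. (2026) studied these questions for an unnormalized relative of CKA, the Centered Kernel Distance (CKD). They bounded the variance of an unbiased estimator of $\mathrm{CKD}^2$ by $O(1/M+1/N)$ for $M$ stimuli and $N$ neurons. For correlated noise they recommended two presentations per stimulus, and they left normalized measures open.

Normalization changes the problem. The kernel of a weak or high-dimensional representation has a small norm $s$, and CKA divides by $s^2$. Their bound for correlated noise reaches this scale only when $M\gtrsim s^{-4}$.

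Here we determine the cost of estimating CKA over all estimators and all allocations of trials.

- **Noise costs only logarithmic factors.** One fixed schedule attains squared error $\widetilde O(s^{-1}(1/N+1/T))$ for every trial budget $T$, provided $N\ge s^{-2}$. The noise may be correlated across neurons and systems, non-Gaussian, and different for every stimulus. A matching lower bound holds without noise.
- **Equal repeats are polynomially worse.** We find the minimax rate, up to constants, of every design with $L\ge2$ repeats per stimulus.
- **Neurons and trials can interact.** Even when $N,T\gg1/s$, no fixed schedule estimates CKA unless $N^2T^3\gtrsim s^{-6}$.

## 2 Problem Setup and Background

### 2.1 Sampling model

We use the model of Xiong et al. (2026), with responses scaled to $[-1,1]$. Tuning curves $f_1,\dots,f_{N_X}\sim\mathcal F$ and $g_1,\dots,g_{N_Y}\sim\mathcal G$ and stimuli $u_1,u_2,\ldots\sim P$ are drawn independently. Put $N=\min(N_X,N_Y)$.

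A *trial* presents one stimulus $u$ and returns a vector in $[-1,1]^{N_X+N_Y}$ whose mean has entries $f_i(u)$ and $g_j(u)$. Its law may depend on the neurons and on $u$ in any way, but not on earlier trials. The estimator sees the responses and knows which trials share a stimulus.

A *fixed design* presents $u_i$ exactly $L_i$ times, with $\sum_iL_i\le T$. An *adaptive design* decides before each of its $T$ trials whether to repeat an earlier stimulus or draw a new one. The **harmonic design** is

$$L_i=\lfloor B/i\rfloor,\qquad B=\lfloor T/(1+\log T)\rfloor .$$

### 2.2 Centered Kernel Alignment and its scale

Write $\tilde f=f-\mathbb E_uf(u)$, and let $k=\mathbb E[\tilde f\otimes\tilde f]$ and $h=\mathbb E[\tilde g\otimes\tilde g]$ be the centered kernels on $L^2(P)$. With Hilbert–Schmidt norms and inner products,

$$s_X=\|k\|,\qquad s_Y=\|h\|,\qquad \mathrm{CKA}=\frac{\langle k,h\rangle}{s_Xs_Y},\qquad \mathrm{CKD}=\|k-h\| .$$

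If $v=\operatorname{Tr}k\le1$ is the mean signal variance and $d=v^2/\|k\|^2$ is the participation ratio, then $s_X=v/\sqrt d$.

Fix $0<s\le1/8$. The *risk* $\mathcal R$ of a design is the smallest worst-case value of $\mathbb E(\widehat{\mathrm{CKA}}-\mathrm{CKA})^2$ that an estimator can achieve. The worst case is over all $P,\mathcal F,\mathcal G$ and noise laws with $\min(s_X,s_Y)\ge s$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.3 U-statistics and multilevel sampling

We use one standard variance bound. Let $U_1,\dots,U_m$ and $V_1,\dots,V_{m'}$ be independent i.i.d. samples. If $\mathbb E[|\psi|\mid U]\le\alpha$, $\mathbb E[|\psi|\mid V]\le\beta$ and $|\psi|\le\gamma$, then

$$\operatorname{Var}\Big[\frac1{mm'}\sum_{i,j}\psi(U_i,V_j)\Big]\le\mathbb E|\psi|\,\Big(\frac\alpha m+\frac\beta{m'}+\frac\gamma{mm'}\Big).\tag{1}$$

The three terms come from summands that share their first argument, their second, or both.

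Spending equal effort at geometrically spaced precisions is an old idea. It appears in Levin's work-investment strategy (Levin, 1987), in multilevel Monte Carlo (Giles, 2008), and in multi-index Monte Carlo (Haji-Ali et al., 2016). For populations of scalar means, Sun et al. (2011) optimize a common repeat count and Lee and Valiant (2021) study adaptive allocation. Grewal et al. (2026) estimate a Frobenius distance through a non-adaptive scalar problem of this kind.

One can apply scalar methods here by treating each kernel entry as a separate unknown mean. But $T$ trials then examine only $O(T)$ entries, which gives squared error of order $1/(s^2T)$. To do better we use all pairs of stimuli, and let each pair choose how precisely its two members are measured.

## 3 The cost of estimating CKA

### 3.1 The harmonic design attains the noiseless rate

**Theorem 3.1** (Upper bound, Appendices B and C). *Let $N\ge s^{-2}$ and $T\ge2$. Under the harmonic design there is a polynomial-time estimator, not depending on $s$ or on the noise law, such that whenever $\min(s_X,s_Y)\ge s$,*

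$$\mathbb E\big(\widehat{\mathrm{CKA}}-\mathrm{CKA}\big)^2\lesssim\frac1s\Big(\frac1N+\frac{\log^8T}{T}\Big).$$

**Theorem 3.2** (Lower bound, Appendix D). *Every design with $T$ trials, fixed or adaptive, has*

$$\mathcal R\gtrsim\min\Big\{1,\ \frac1s\Big(\frac1N+\frac1T\Big)\Big\}.$$

*This holds even if the responses are known to be noiseless.*

Theorem 3.1 is informative once $T$ exceeds $1/s$ by logarithmic factors. At that point the number of trials can be far below the dimension of both signal and noise, so neither covariance can be learned.

**How the estimator works.** The noise of one stimulus can line up with the signal of another and imitate a large kernel entry. For each pair, we therefore double the number of trials on both sides until the signal of one member shows up in the single trials of the other. We then freeze that member and refine only its partner. A moment inequality (Lemma B.1) shows that such overlap is rarely large in both directions. A separate test freezes stimuli that have many small kernel entries of large total weight.

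### 3.2 Equal repeats lose a power of the dimension

**Theorem 3.3** (Equal repeats, Appendices C and D). *Let $N\ge s^{-2}$. The design with $M$ stimuli and $L\ge2$ repeats of each has*

$$\mathcal R\asymp\min\Big\{1,\ \frac1{sN}+\frac1{sM}+\frac1{s^2ML^2}\Big\}.$$

With $T=ML$, the last two terms are of order $1/(s^2T)$ at $L=2$. Their minimum is of order $1/(s^{3/2}T)$, attained at $L\asymp s^{-1/2}$.

The two terms come from different signals. A strong response to rare stimuli calls for many stimuli. A weak response to every stimulus, hidden in shared noise, calls for many repeats. No single repeat count serves both efficiently.

### 3.3 With few neurons, the two errors do not add

**Theorem 3.4** (Interaction, Appendix E). *There is an absolute $c>0$ with the following property. If $N,T\ge1/s$ and $N^2T^3\le c\,s^{-6}$, then every fixed design has $\mathcal R\ge c$.*

For example, take $N=T\approx s^{-1.1}$ and let $s\to0$. The expression in Theorem 3.1 tends to zero, yet CKA cannot be estimated. Taking $T$ slightly above $1/s$ shows that the hypothesis $N\ge s^{-2}$ cannot be replaced by $N\ge s^{-a}$ for any $a<3/2$.

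## 4 Applications to Experimental Design

Suppose the target root-mean-square error is a small $\varepsilon$, and $N\ge\max\{s^{-2},C/(s\varepsilon^2)\}$ for a large constant $C$. The following budgets are necessary and sufficient. The last two rows hold up to logarithmic factors.

| Design | Trials | At fixed signal variance |
|---|---|---|
| Two repeats | $s^{-2}\varepsilon^{-2}$ | $d/\varepsilon^2$ |
| Best equal repeats | $s^{-3/2}\varepsilon^{-2}$ | $d^{3/4}/\varepsilon^2$ |
| Harmonic | $s^{-1}\varepsilon^{-2}$ | $\sqrt d/\varepsilon^2$ |
| Best adaptive design, no noise | $s^{-1}\varepsilon^{-2}$ | $\sqrt d/\varepsilon^2$ |

The harmonic design has a simple description: each time the repeat count doubles, halve the number of stimuli that receive it. It depends only on $T$, so it can be fixed before anything is known about the two systems.

## 5 Discussion

CKA has no unbiased estimator (Xiong et al., 2026), but it has a nearly sharp sampling theory. The ambient dimension plays no role. The effective dimension does, and the schedule of repeats determines the power with which it enters.

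**Limitations.** These are worst-case rates. We have not optimized the constants or logarithms, and we have not tested the estimator on recordings. The model excludes drift between trials and makes no use of stimulus features. The minimax rate for $N<s^{-2}$ remains open; Theorem 3.4 shows that it needs a term involving both $N$ and $T$.

## References

- Abbe, Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*
- Chun, Canatar, Chung, Lee (2025). Estimating neural representation alignment from sparsely sampled inputs and features. Preprint.
- Cortes, Mohri, Rostamizadeh (2012). Algorithms for learning kernels based on centered alignment. *JMLR.*
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Grewal, Gupta, He, Sen, Singhal (2026). Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444.
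- Haji-Ali, Nobile, Tempone (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*
- Kornblith, Norouzi, Lee, Hinton (2019). Similarity of neural network representations revisited. *ICML.*
- Kutlu (2026). Platonic representations under lossy observations. arXiv:2611.37526.
- Lee, Valiant (2021). Uncertainty about uncertainty. *SODA*; arXiv:1904.09228.
- Levin (1987). One-way functions and pseudorandom generators. *Combinatorica.*
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Polyanskiy, Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration.*
- Polyanskiy, Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*
- Song, Smola, Gretton, Bedo, Borgwardt (2012). Feature selection via dependence maximization. *JMLR.*
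- Sun, Apley, Staum (2011). Efficient nested simulation for estimating the variance of a conditional expectation. *Oper. Res.*
- Xiong, Harvey, Zavatone-Veth, Williams (2026). Centered Kernel Distance: dimension-free error bounds for comparing neural representations. arXiv:2611.33447.

## A Appendix Table of Contents

Appendix B constructs an unbiased estimator of a kernel inner product from noisy trials, and contains the main argument. Appendix C adds neuron sampling and normalization, and proves both upper bounds. Appendix D proves the matching lower bounds. Appendix E proves Theorem 3.4.

## B A multilevel U-statistic for kernel inner products

### B.1 Setting and a moment inequality

For $v=(v^1,v^2)$ and $w=(w^1,w^2)$ in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, define

$$v*w=(\langle v^1,w^1\rangle,\langle v^2,w^2\rangle)\in\mathbb R^2 .$$

This map is symmetric and bilinear, and $|v*w|\le\|v\|\|w\|$.

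A *unit* $U$ is a random probability law on the unit ball. Its *draws* $Z_U$ are i.i.d. given $U$, with mean $z_U$. For i.i.d. units $U,V$, put

$$\Delta=z_U*z_V,\qquad H=\mathbb E[\Delta_1\Delta_2]=\|\mathbb E[z_U^1\otimes z_U^2]\|^2 .$$

Let $n=2^A\ge2$. For each *level* $a=0,\dots,A$, set $t_a=2^{-a}$ and $m_a=nt_a$. Let $\Lambda=\lceil C_0\log n\rceil$ for a large absolute constant $C_0$.

Take three independent samples of $n$ units: rows $U_i$, columns $V_j$ and references $R_l$. At level $a$, each of the first $m_a$ units of each sample supplies three new *batches* of $\Lambda2^a$ draws.

**Proposition B.1.** *For each $\lambda\ge\Lambda/n$ there is an unbiased estimator $\widehat H$ of $H$ from these data such that, whenever $\mathbb E|\Delta|^2\le\lambda^2$,*

$$\operatorname{Var}\widehat H\lesssim\lambda^3\log^5n/n .$$

Assume $\mathbb E|\Delta|^2\le\lambda^2$ for the rest of this appendix. Define

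$$\sigma_U^2(w)=\mathbb E[|Z_U*w|^2\mid U],\qquad p=\sigma_U^2(z_V),\qquad q=\sigma_V^2(z_U).$$

Note that $\sigma_U$ is a seminorm with $\sigma_U(w)\le\|w\|$.

**Lemma B.1.** *For fixed $w$, we have $\mathbb E|z_U*w|^2\le\lambda\|w\|^2$. Moreover,*

$$\mathbb E[p\mid U]\le\lambda,\qquad\mathbb E[q\mid V]\le\lambda,\qquad\mathbb E[pq]\le2\lambda^2 .$$

*Proof.* For a random vector $x$, let $\mathcal M(x)=\mathbb E[xx^\top]$. If $x,y$ are independent, then $\mathbb E\langle x,y\rangle^2=\langle\mathcal M(x),\mathcal M(y)\rangle$.

Hence the numbers $\lambda_i=\|\mathcal M(z_U^i)\|_F$ satisfy $\lambda_1^2+\lambda_2^2=\mathbb E|\Delta|^2\le\lambda^2$. The first claim follows by bounding operator norms by Frobenius norms. The next two follow by taking $w$ to be a draw.

For arbitrarily dependent $x,y$ with $\|y\|\le1$, an independent copy $(x',y')$ gives

$$\|\mathcal M(x\otimes y)\|_F^2=\mathbb E[\langle x,x'\rangle^2\langle y,y'\rangle^2]\le\|\mathcal M(x)\|_F^2 .\tag{2}$$

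The same holds with the tensor factors swapped. By Cauchy–Schwarz,

$$\mathbb E[pq]=\sum_{i,j=1}^2\mathbb E\langle Z_U^i\otimes z_U^j,\ z_V^i\otimes Z_V^j\rangle^2\le\sum_{i,j}\lambda_j\lambda_i\le2\lambda^2.\qquad\square$$

Of the three level-$a$ batches of $U$, the first is a *test batch*. Its mean is $\zeta_{U,a}$, and $\hat\sigma^2_{U,a}(w)$ is its average of $|Z*w|^2$. The other two are *measurement batches*, with means $\mu_{U,a}$ and $\nu_{U,a}$. For the analysis, we imagine that every unit has batches at every level.

Put $\delta=10^{-3}$. Consider any level-$a$ batch of $U$, with mean $\zeta$, and any $w$ in the unit ball that is independent of this batch given $U$. For large $C_0$, with probability at least $1-n^{-20}$,

$$\begin{aligned}\|\zeta-z_U\|^2&\le\delta t_a,\\ |(\zeta-z_U)*w|^2&\le\delta t_a\big(\sigma_U^2(w)+t_a\big),\\ |\hat\sigma^2(w)-\sigma_U^2(w)|&\le\tfrac12\sigma_U^2(w)+\delta t_a .\end{aligned}\tag{3}$$

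The first line is Hoeffding's inequality in Hilbert space (Pinelis, 1994): the mean of $\ell$ i.i.d. vectors in the unit ball deviates by more than $y$ with probability at most $2e^{-\ell y^2/8}$. The other two lines are the scalar Bernstein inequality, applied to bounded variables of variance at most $\sigma_U^2(w)$.

### B.2 Flagging influential units

Fix a row or column unit $V$ and a level $b$, and put $w=\zeta_{V,b}$. For $b\le a\le A$, call a reference $R$ a *level-$a$ witness* if

$$\hat\sigma^2_{R,a}(w)\le10t_b\qquad\text{and}\qquad|\zeta_{R,a}*w|^2\ge t_at_b .$$

We *flag* $V$ at level $b$ if, for some such $a$, at least $n\lambda$ of $R_1,\dots,R_{m_a}$ are level-$a$ witnesses. Let $W(V)=\mathbb E[|\Delta|^2\mid V]$.

**Lemma B.2.** *Outside an event of probability at most $2n^{-19}$, determined by $V$, its test batch and the references, the following hold.*

1. *If $V$ is flagged at level $b$, then $W(V)\ge\lambda t_b/25$.*
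2. *If it is not, then $\mathbb E[\min(|\Delta|^2,t_b^2)\,\mathbf 1\{p\le4t_b\}\mid V]\lesssim\lambda t_b\log n$.*

*Proof.* Condition on $V$ and $w$, and assume $\|w-z_V\|^2\le\delta t_b$. Lemma B.1 gives

$$\mathbb E_R|z_R*(w-z_V)|^2\le\delta\lambda t_b .\tag{4}$$

Let $\pi_a$ be the probability that a reference is a level-$a$ witness. The number of witnesses is binomial, and $n\lambda\ge\Lambda$. By Chernoff's bound we may therefore assume that a count of at least $n\lambda$ implies $\pi_a\ge\lambda/(2t_a)$, and that a smaller count implies $\pi_a\le2\lambda/t_a$. The discarded events have total probability at most $(A+2)n^{-20}$.

For part 1, a witness that satisfies (3) has $\sigma_R^2(w)\le21t_b$, and hence $|z_R*w|^2\ge t_at_b/4$. For some $a$, this last event has probability at least $\pi_a-n^{-20}\ge\lambda/(4t_a)$. Thus $\mathbb E_R|z_R*w|^2\ge\lambda t_b/16$. By (4),

$$\sqrt{W(V)}\ge(1/4-\sqrt\delta)\sqrt{\lambda t_b}\ge\sqrt{\lambda t_b}/5 .$$

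For part 2, suppose $\sigma_R^2(z_V)\le4t_b$ and $|z_R*w|^2\ge4t_at_b$. Then $\sigma_R^2(w)\le5t_b$, so $R$ is a witness whenever (3) holds. These two conditions therefore hold together with probability at most $\pi_a+n^{-20}\le3\lambda/t_a$.

For every $y\ge0$,

$$\min(y,t_b^2)\le4t_At_b+\sum_{a=b}^A8t_at_b\,\mathbf 1\{y\ge4t_at_b\}.$$

Take $y=|z_R*w|^2$ and integrate over $\{\sigma_R^2(z_V)\le4t_b\}$. The result is $O(\lambda t_b\log n)$. Finally, replace $w$ by $z_V$ using (4). $\square$

### B.3 The estimator

Each row–column pair $(U,V)$ is assigned two levels, in two stages.

**Stage 1.** Let $b$ be the first level at which one of the following holds:

- (S1) $\hat\sigma^2_{U,b}(\zeta_{V,b})\ge t_b$, or $V$ is flagged at level $b$;
- (S2) $\hat\sigma^2_{V,b}(\zeta_{U,b})\ge t_b$, or $U$ is flagged at level $b$;
- (S3) $|\zeta_{U,b}*\zeta_{V,b}|\ge t_b$, or $b=A$.

If (S2) holds and (S1) fails, *freeze* $U$ at level $b$. Otherwise freeze $V$ at level $b$.

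**Stage 2.** Suppose $V$ is frozen. Assign to $U$ the first level $a\ge b$ at which

$$|\zeta_{U,a}*\mu_{V,b}|^2+|\zeta_{U,a}*\nu_{V,b}|^2\ge t_at_b,\tag{5}$$

or level $A$ if there is none. If $U$ is frozen, exchange the roles.

Now define

$$\psi_{ab}(U,V)=\langle\mu^1_{U,a},\mu^1_{V,b}\rangle\,\langle\nu^2_{U,a},\nu^2_{V,b}\rangle\;\mathbf 1\{U\text{ gets level }a,\ V\text{ gets level }b\},$$

$$\widehat H=\sum_{a,b=0}^A\frac1{m_am_b}\sum_{i\le m_a}\sum_{j\le m_b}\psi_{ab}(U_i,V_j).$$

The kernel $\psi_{ab}$ uses only the references, the batches of $U$ up to level $a$, and those of $V$ up to level $b$. So $\widehat H$ is computable from the data.

### B.4 The estimator is unbiased

Condition on the references and on the units $U,V$. The event that $V$ is frozen at $b$ and $U$ gets level $a$ does not involve the measurement batches of $U$. Averaging over those batches turns the product in $\psi_{ab}$ into

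$$\langle z_U^1,\mu^1_{V,b}\rangle\langle z_U^2,\nu^2_{V,b}\rangle ,$$

which does not depend on $a$. Summing over $a$ leaves the indicator that $V$ is frozen at $b$, and this involves no measurement batch. Averaging over $\mu_{V,b}$ and $\nu_{V,b}$ then turns the product into $\Delta_1\Delta_2$.

The same holds when $U$ is frozen, and exactly one freezing event occurs. Hence $\mathbb E[\widehat H\mid\text{references}]=H$.

### B.5 Proof of the variance bound

Let $\Omega$ be the event that both of the following hold:

- The conclusions of Lemma B.2 hold for both units at all levels.
- Inequalities (3) hold for every batch of either unit, with $w$ equal to the true mean or any batch mean of the other unit.

Then $\mathbb P(\Omega^c)\lesssim n^{-17}$.

Fix $a\ge b$. Let $E$ be the event that $\Omega$ holds and $V$ is frozen at level $b$, and put $\psi=\psi_{ab}\mathbf 1_E$. Write $\mathbb E_U$ for the average over $U$ and its batches with everything else fixed, and likewise $\mathbb E_V$. We will show that

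$$|\psi|\lesssim t_at_b,\quad\ \mathbb E_U|\psi|\lesssim\lambda t_b\log n,\quad\ \mathbb E_V|\psi|\lesssim\lambda t_a\log n,\quad\ \mathbb E|\psi|\lesssim\lambda^2 .\tag{6}$$

**What Stage 1 certifies.** On $\Omega$, inequalities (3) give two facts at each level $j$.

- If $\hat\sigma^2_{U,j}(\zeta_{V,j})\ge t_j$, then $p\ge t_j/2$.
- If $\hat\sigma^2_{U,j}(\zeta_{V,j})$ and $\hat\sigma^2_{V,j}(\zeta_{U,j})$ are both below $t_j$, then $p,q\le4t_j$ and $|\zeta_{U,j}*\zeta_{V,j}-\Delta|\le t_j/2$.

The bounds on $p$ use $|\sigma_U(\zeta_{V,j})-\sqrt p|\le\sqrt{\delta t_j}$, and the bound on $q$ is symmetric. For the last bound, apply the second line of (3) to $(\zeta_{U,j}-z_U)*\zeta_{V,j}$ and to $z_U*(\zeta_{V,j}-z_V)$.

If $b\ge1$, Stage 1 did not stop at level $b-1$. So on $E$,

$$p,q\le8t_b,\qquad|\Delta|\le3t_b ,\tag{7}$$

and neither unit is flagged at level $b-1$. Part 2 of Lemma B.2 at that level then yields

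$$\mathbb E_U[|\Delta|^2\mathbf 1_E]\lesssim\lambda t_b\log n,\qquad\mathbb E_V[|\Delta|^2\mathbf 1_E]\lesssim\lambda t_b\log n .\tag{8}$$

For $b=0$, (7) is trivial and (8) follows from Lemma B.1.

Since Stage 1 did freeze $V$ at level $b$, the event $E$ lies in the union $D$ of four events:

$$\{p\ge t_b/2\},\quad\{W(V)\ge\lambda t_b/25\},\quad\{|\Delta|\ge t_b/2,\ q\le4t_b\},\quad\{b=A\}.\tag{9}$$

These depend on the units but not on their batches. By Markov's inequality, the second has probability at most $25\lambda/t_b$.

**What Stage 2 certifies.** Let $G^2=|z_U*\mu_{V,b}|^2+|z_U*\nu_{V,b}|^2$. On $E$, (7) gives $\sigma_U^2(w)\le9t_b$ for $w\in\{\mu_{V,b},\nu_{V,b}\}$. Hence every batch mean $\zeta$ of $U$ at a level $j\ge b$ satisfies

$$|(\zeta-z_U)*w|^2\le t_jt_b/100 .\tag{10}$$

Suppose $U$ gets level $a$. Then $G^2\lesssim t_at_b$. For $a>b$, this follows from (10) and the failure of (5) at level $a-1$. For $a=b$, it follows from (7) and (3), applied to the measurement batches of $V$ with $w=z_U$.

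If $a<A$, then (5) and (10) also give $G^2\gtrsim t_at_b$. If $a=A$, then $t_at_b=t_b/n$. Applying (10) to the measurement batches of $U$, we conclude that

$$|\psi|\lesssim t_at_b\,\mathbf 1_E\qquad\text{and}\qquad|\psi|\lesssim(G^2+t_b/n)\,\mathbf 1_E .\tag{11}$$

This proves the first bound in (6).

**The average over $U$.** We have

$$G^2\le4|\Delta|^2+2|z_U*(\mu_{V,b}-z_V)|^2+2|z_U*(\nu_{V,b}-z_V)|^2 .$$

On $\Omega$, both measurement means of $V$ lie within $\sqrt{\delta t_b}$ of $z_V$. Lemma B.1, (8) and (11) now give the second bound in (6).

**The average over $V$.** Intersect each event in (9) with $E$ and take its probability over $V$. The four probabilities are at most

$$\frac{2\lambda}{t_b},\qquad\frac{25\lambda}{t_b},\qquad\frac4{t_b^2}\,\mathbb E_V[|\Delta|^2\mathbf 1_E],\qquad\mathbf 1\{b=A\}\le\frac\lambda{t_b}.$$

By (8), $\mathbb E_V\mathbf 1_E\lesssim\lambda\log n/t_b$. With (11), this gives the third bound in (6).

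**The total mass.** Given the two units, the mean of $G^2$ is at most $2|\Delta|^2+2t_bq$. Therefore

$$\mathbb E|\psi|\lesssim\mathbb E|\Delta|^2+t_b\,\mathbb E[q\mathbf 1_D]+t_b\,\mathbb P(E)/n .$$

The first term is at most $\lambda^2$, and the last is $\lesssim\lambda\log n/n\le\lambda^2$. For the middle term, treat the four events in (9) in order and use Lemma B.1:

$$t_b\,\mathbb E[q\mathbf 1_D]\le2\,\mathbb E[pq]+t_b\cdot\lambda\cdot\frac{25\lambda}{t_b}+16\,\mathbb E|\Delta|^2+\frac\lambda n\lesssim\lambda^2 .$$

This completes the proof of (6).

**Summing up.** Apply (1) conditionally on the references, then average over them. Since $t_a/m_a=1/n$, the U-statistic with kernel $\psi$ has expected conditional variance

$$\lesssim\lambda^2\Big(\frac{\lambda\log n}n+\frac1{n^2}\Big)\lesssim\frac{\lambda^3\log n}n .$$

The parts in which $U$ is frozen obey the same bound, by the argument with roles exchanged. Each part on $\Omega^c$ has second moment $O(n^{-17})$ because $|\psi_{ab}|\le1$, and $\lambda^3/n\ge n^{-4}$.

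There are $O(\log^2n)$ parts in all, and the conditional mean of $\widehat H$ is the constant $H$. The triangle inequality in $L^2$ proves Proposition B.1. $\square$

## C Upper bounds for CKA

### C.1 Sampling neurons

Take two disjoint groups of $N'=\lfloor N/2\rfloor$ neurons from each system. Let $k_1,k_2$ and $h_1,h_2$ be the group averages of $\tilde f\otimes\tilde f$ and $\tilde g\otimes\tilde g$.

The quantity $\langle k_1,h_1\rangle$ is a two-sample U-statistic with kernel $\langle\tilde f,\tilde g\rangle^2\le1$. Its mean is $\langle k,h\rangle\le s_Xs_Y$, and the conditional means of the kernel are at most $s_Y$ and $s_X$. By (1),

$$\operatorname{Var}\frac{\langle k_1,h_1\rangle}{s_Xs_Y}\lesssim\frac1{sN}.\tag{12}$$

The same bound holds for $\langle k_1,k_2\rangle/s_X^2$ and $\langle h_1,h_2\rangle/s_Y^2$, which have mean one.

Next, $\|k_i\|^2$ is at most $1/N'\le3s_X^2$ plus the average of $\langle\tilde f,\tilde f'\rangle^2$ over distinct neurons in the group. That average has mean $s_X^2$ and, by the same count of shared arguments, variance $\lesssim s_X^3/N$. By Chebyshev's inequality, with probability $1-O(1/(sN))$,

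$$\|k_i\|\le3s_X,\qquad\|h_i\|\le3s_Y,\qquad\frac{\langle k_1,k_2\rangle}{s_X^2},\ \frac{\langle h_1,h_2\rangle}{s_Y^2}\in[0.9,1.1].\tag{13}$$

We will form estimates $\hat S_{XY},\hat S_{XX},\hat S_{YY}$ of $\langle k_1,h_1\rangle,\langle k_1,k_2\rangle,\langle h_1,h_2\rangle$. The output is $\hat S_{XY}/(\hat S_{XX}\hat S_{YY})^{1/2}$ clipped to $[0,1]$, or zero if this is undefined.

Divide the errors of the three estimates by $s_Xs_Y$, $s_X^2$ and $s_Y^2$, and call the results *normalized errors*. The map $(x,y,z)\mapsto x/\sqrt{yz}$ is Lipschitz near $[0,1]\times\{1\}\times\{1\}$, and the final error never exceeds one. By (12), it suffices to bound the normalized errors conditionally on neurons that satisfy (13).

### C.2 From stimuli to units

Fix two of the groups, say those defining $k_1$ and $h_1$. A unit is a pair of stimuli. A draw uses one trial of each, with group responses $(X,Y)$ and $(X',Y')$, and equals

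$$Z=(X-X',\,Y-Y')/\sqrt{8N'} .$$

Then $\|Z\|\le1$. Taking the difference centers the tuning curves and doubles their covariance, so

$$H=\tfrac1{16}\langle k_1,h_1\rangle,\qquad\|\mathcal M(z^1)\|_F=\tfrac14\|k_1\|,\qquad\|\mathcal M(z^2)\|_F=\tfrac14\|h_1\| .$$

### C.3 Proof of Theorem 3.1

Run $J=\lceil C_0\log n\rceil$ independent copies of the experiment in Appendix B. In total, $6Jn2^{-a}$ stimuli reach level $a$, and levels $0,\dots,a$ use at most $6\Lambda2^a$ trials of each. The harmonic design supplies these trials if $36J\Lambda n\le B$. Take the largest such power of two, so that $n\gtrsim T/\log^3T$.

We may assume that $n$ exists and that $\log^5n/(sn)$ is below a small constant. Otherwise the theorem is trivial.

For any valid $\lambda$, the median of the $J$ estimates has error $O((\lambda^3\log^5n/n)^{1/2})$ with probability at least $1-n^{-2}$. The procedure below chooses among $O(\log^2n)$ deterministic settings of $\lambda$ and of the scaling. So the bound holds for all valid settings at once, with probability $1-O(1/n)$.

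*Self terms.* For $r=1,\frac12,\dots,\frac1n$, estimate $\langle k_1,k_2\rangle$ using $\lambda=2r$. Stop at the first value $r=r_X$ for which the estimate is at least $r^2/8$, and call that estimate $\hat S_{XX}$.

While $r\ge s_X$, the setting is valid by (13), and the error is at most $r^2/16$. The search therefore stops no later than the grid point in $[s_X,2s_X)$. When it stops, $1.1s_X^2\ge r^2/16$. Hence $s_X\le r_X\le5s_X$, and the squared normalized error is $\lesssim\log^5n/(sn)$. Obtain $r_Y$ and $\hat S_{YY}$ in the same way.

*Cross term.* Let $r=\min(r_X,r_Y)$, and multiply the responses of the two systems by $\sqrt{r/r_X}$ and $\sqrt{r/r_Y}$. Both kernels then have norm at most $3r$, so $\lambda=2r$ is valid. Undoing the scaling multiplies the error by $r_Xr_Y/r^2$. The squared normalized error is again $\lesssim\log^5n/(sn)$.

Since $\log^5n/n\lesssim\log^8T/T$, the theorem follows. $\square$

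### C.4 Upper bound in Theorem 3.3

We may assume $M\ge4$. Form two independent samples of $m=\lfloor M/4\rfloor$ units. For each unit, let $\mu=z+\xi$ and $\nu=z+\xi'$ be the means of two disjoint sets of $\ell=\lfloor L/2\rfloor$ draws, and put $\Xi=\mu^1\otimes\nu^2$.

Let $\widehat H$ be the inner product of the two sample averages of $\Xi$. It is unbiased. Each average has covariance at most $\mathcal M(\Xi)/m$, so

$$\operatorname{Var}\widehat H\le2H\kappa+\kappa^2,\qquad\kappa=\|\mathcal M(\Xi)\|_F/m .$$

Write $\Xi=z^1\otimes\nu^2+\xi^1\otimes z^2+\xi^1\otimes\xi'^2$. Then $\mathcal M(\Xi)$ is at most three times the sum of the three second-moment matrices. Bound the first two by (2), and the third by its trace, which is at most $\ell^{-2}$. Under (13), this gives for the cross term

$$\frac\kappa{s_Xs_Y}\lesssim\frac{s_X+s_Y+L^{-2}}{Ms_Xs_Y}\lesssim\frac1{sM}+\frac1{s^2ML^2}.$$

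Also $H\lesssim s_Xs_Y$. So the normalized mean squared error obeys the same bound whenever that bound is at most one. The self terms are handled identically. $\square$

## D Lower bounds from two-point comparisons

We use Le Cam's bound. If two instances have CKA values that differ by $\epsilon$ and data laws within total variation $1/2$, then $\mathcal R\ge\epsilon^2/16$. A $\chi^2$-divergence of at most one suffices.

Each construction below has a parameter $\epsilon\in[0,1]$ and is compared with its version at $\epsilon=0$. Every stimulus carries independent uniform signs $\phi_1,\phi_2$. In all three constructions, $s\le s_X,s_Y\le3s$.

**Rare stimuli.** Independently of its signs, a stimulus has type 1 with probability $s$, type 2 with probability $s(1+\epsilon)$, and type 0 otherwise. All neurons are noiseless, with

$$f=\phi_1\mathbf 1\{\text{type}\ne0\},\qquad g=\phi_1\mathbf 1\{\text{type}=1\}.$$

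Then $\mathrm{CKA}=1/(2+\epsilon)$. Any adaptive experiment can be simulated from $T$ i.i.d. stimuli, each with $\chi^2$-divergence at most $2s\epsilon^2$. Take $\epsilon^2=\min\{1,1/(4sT)\}$.

**Rare neurons.** By symmetry, assume $N_X=N$. Let $g=\sqrt s\,\phi_1$. Let $f$ equal $\phi_1$ with probability $s$, $\phi_2$ with probability $s(1+\epsilon)$, and zero otherwise. There is no noise, and $\mathrm{CKA}=(1+(1+\epsilon)^2)^{-1/2}$. Each neuron has $\chi^2$-divergence at most $2s\epsilon^2$, so we may take $\epsilon^2=\min\{1,1/(4sN)\}$.

These two constructions prove Theorem 3.2. The first also gives the term $1/(sM)$ for any design with $M$ stimuli.

**A weak signal in shared noise.** Let $g=\sqrt s\,\phi_1$ be noiseless, and let $f=\sqrt s\,(\phi_1+\sqrt\epsilon\,\phi_2)$. On each trial, all neurons of the first system emit the same random sign, with mean $f$. Then $\mathrm{CKA}=1/(1+\epsilon)$.

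Put $x=s\epsilon/(1-s)$. Given $\phi_1$, a stimulus shown $L$ times has

$$1+\chi^2=\tfrac12\big[(1+x)^L+(1-x)^L\big]\le e^{x^2L^2/2}.$$

Multiply over stimuli and take $\epsilon^2=\min\{1,1/(4s^2ML^2)\}$. This completes the proof of Theorem 3.3. $\square$

**Fixed signal variance.** These bounds persist when the signal variance is of order one, as the last column of the table requires. Give each stimulus an independent uniform label in $\{1,\dots,K\}$. Halve every response, and add to each neuron its own random $\pm\frac12$-valued function of the label.

The added part carries no information about $\epsilon$. As $K\to\infty$, the trace of its kernel tends to $1/4$ and the norm tends to zero. So CKA is asymptotically unchanged, while $v\asymp1$ and $d\asymp s^{-2}$.

## E Proof of Theorem 3.4

We plant many weak shared factors, each too faint to be recovered from the first system's responses. The analysis uses information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

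### E.1 The two instances

Assume $N_X=N$, and set

$$D=\lceil72s^2NT\rceil\le73s^2NT,\qquad\gamma=s/\sqrt D,\qquad r=s\sqrt D,\qquad\beta=4\sqrt\gamma .$$

The hypotheses imply $s\le c$ and $NT\le s^{-3}$. So $r^2\le73s$ is small.

A stimulus consists of independent uniform $\phi,\phi'\in\{\pm1\}^D$ and a uniform label in $\{1,\dots,K\}$. We take $K$ large enough that label collisions are negligible.

A neuron of the first system has uniform weights $w\in\{\pm1\}^D$, and an independent uniform threshold in $[-1,1]$ for each label. Its noiseless response is $+1$ if $\frac12\sin(\beta\langle w,\phi\rangle)$ exceeds the threshold, and $-1$ otherwise. Expanding the sine in monomials shows that, up to $O(K^{-1/2})$ in norm,

$$k=\frac14\sum_{|S|\text{ odd}}(\sin\beta)^{2|S|}(\cos\beta)^{2(D-|S|)}\,\phi_S\otimes\phi_S,\qquad\phi_S=\prod_{j\in S}\phi_j .$$

Since $D\beta^2=16r$ is small, the terms with $|S|=1$ have total norm between $2s$ and $4s$. The remaining terms have norm $O(s^3)$.

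In the second system, each trial generates $D$ conditionally independent signs. A neuron has a uniform index $j$ and reports the $j$th sign. In instance 1 that sign has mean $\sqrt r\,\phi_j$, and in instance 0 it has mean $\sqrt r\,\phi'_j$.

Both instances have $s_X\ge s$ and $s_Y=s$. In instance 0, $\mathrm{CKA}=0$. In instance 1, $h=\gamma\sum_j\phi_j\otimes\phi_j$ and $\mathrm{CKA}\ge1/2$.

### E.2 The instances are indistinguishable

Condition on distinct labels. Let $\mathbf X$ be the response matrix of the first system, and let $\mathbf Y_j$ collect the $j$th signs from all trials. The law of $(\mathbf X,\mathbf Y)$ in instance 0 is the product of its two marginals in instance 1. The Kullback–Leibler divergence is therefore the mutual information $I(\mathbf X;\mathbf Y)$ in instance 1.

Let $\Theta_j$ collect all stimulus coordinates, weights and trial signs with index other than $j$. It is independent of $\mathbf Y_j$, so the chain rule gives

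$$I(\mathbf X;\mathbf Y)\le\sum_{j=1}^DI(\mathbf X;\mathbf Y_j\mid\Theta_j).$$

Given $\Theta_j$, each entry of $\mathbf X$ is the output of an independent binary channel whose input is the product $w_j\phi_j$ for that neuron and stimulus. The two output means lie in $[-\frac12,\frac12]$ and differ by at most $\beta$. For every input law, the squared correlation of input and output is thus at most $(\beta^2/4)/(3/4)\le\eta:=6\gamma$.

We use the following comparison from Polyanskiy and Wu (2017). Suppose independent channels each have squared maximal correlation at most $\eta$ under every input law. Then, for any variable that affects the outputs only through the inputs, the outputs carry no more information about it than do the outputs of erasure channels that reveal each input with probability $\eta$.

The revealed entries form a random bipartite graph on neurons and stimuli. About the values $\phi_j(u_i)$, they disclose exactly the relative signs within each connected component.

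Let $y_i$ be the posterior mean of $\phi_j(u_i)$ given the $j$th signs from its $L_i$ trials, and put $\rho_i=\mathbb Ey_i^2$. Each trial carries information at most $r$ about $\phi_j(u_i)$, so Pinsker's inequality gives $\rho_i\le2rL_i$.

Consider a component with stimulus set $Q$. Given its relative signs, the trial signs have likelihood ratio

$$\sum_{S\subseteq Q,\ |S|\text{ even}}\ \prod_{i\in S}\phi_j(u_i)\,y_i$$

against their marginal law. The second moment of this ratio is

$$\sum_{S\subseteq Q,\ |S|\text{ even}}\ \prod_{i\in S}\rho_i\le\prod_{i<l\text{ in }Q}(1+\rho_i\rho_l),$$

because every even set can be split into pairs. Mutual information is at most the logarithm of this second moment, and components are independent given the graph. Therefore

$$I(\mathbf X;\mathbf Y_j\mid\Theta_j)\le\sum_{i<l}\rho_i\rho_l\;\mathbb P(i\text{ and }l\text{ are connected}).$$

Our choice of $D$ ensures $NT\eta^2\le1/2$. Counting paths bounds each connection probability by $\sum_{e\ge1}N^eT^{e-1}\eta^{2e}\le2N\eta^2$. Also $\sum_{i<l}\rho_i\rho_l\le2r^2T^2$. Hence

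$$I(\mathbf X;\mathbf Y)\le4DN\eta^2r^2T^2=144\,s^4NT^2D\lesssim s^6N^2T^3\le c .$$

For small $c$ and large $K$, Pinsker's inequality puts the two data laws within total variation $1/2$. Le Cam's bound then gives $\mathcal R\ge1/64$. $\square$
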